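# THE EXACT SECOND ORDER NECESSARY CONDITION FOR SMOOTH PROBLEMS IS ∃∀ℝ-COMPLETE IN AN IMAGE SPACE OF FIXED LARGE DIMENSION

Claude

*Autonomous unpublished manuscript*

This paper studies how far second order necessary optimality conditions can be improved for vector problems with inequality constraints. The strongest such condition asks that the given gradients and Hessians occur at a local efficient point of some problem. When the total number of objectives and constraints is fixed, this can be decided in polynomial time for $C^2$ problems. We prove that for $C^\infty$ problems it is $\exists\forall\mathbb R$-complete, once the fixed number exceeds an absolute constant. The lower bound holds even under the Mangasarian–Fromovitz qualification and one of R. Cambini's regularity conditions, whereas under his strict regularity conditions the $C^2$ and $C^\infty$ answers coincide. For the same numbers of functions we also show, with no complexity assumption, that an exact test must examine jointly a number of directions proportional to the number of variables.

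## 1. Introduction

Following A. Cambini and Martein [5], R. Cambini [6] expressed second order optimality conditions for a vector problem through two sets of the image space: a subspace $K_L$, given by the gradients, and a cone $\bar K_Q$, given by the Hessians. At a local efficient point their sum misses the open positive orthant. He distinguished *regularity conditions*, under which some multiplier separates the sum from the orthant, from *strict regularity conditions*, under which every multiplier does. Assumptions of both kinds are still being studied [2].

The necessary condition of [6] is part of the classical rule which assigns a multiplier to each critical direction [4, 10, 16]. For twice differentiable data nothing stronger can be said in terms of first and second derivatives; see Pascoletti and Serafini [13]. Checking the classical rule is coNP-hard when the number of constraints may grow [11], and related questions on local optimality are classified in [1]. When the dimension of the image space is fixed, however, the rule can be checked in polynomial time, by the algorithms for few quadratic equations of Barvinok [3] and of Grigoriev and Pasechnik [8].

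We ask what the strongest second order necessary condition becomes when the data are smooth. The answer separates the two kinds of regularity. Under strict regularity it is still the classical rule (Theorem 3.1). Under the regularity condition "$\bar K_Q$ is convex" it is complete for $\exists\forall\mathbb R$, the second level of the real polynomial hierarchy, in every sufficiently large fixed dimension of the image space (Theorem 5.1). It is then both NP-hard and coNP-hard, although the input consists of a bounded number of quadratic functions. We know of no earlier hardness result for this condition with a bounded number of functions.

It follows that no efficiently constructible rule of the form "for all directions there exist multipliers" is exact for smooth data, unless $\exists\forall\mathbb R=\forall\exists\mathbb R$. The same construction gives an unconditional linear lower bound on the number of directions which an exact test must examine together (Theorem 5.2). Both results rest on Theorem 4.1, which shows that gradients and Hessians can force the third derivatives at an efficient point to solve a prescribed system of polynomial inequalities.

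## 2. Preliminary results

We deal with the problem

$$P:\quad \max f(x),\qquad g(x)\ge 0,$$

where $f$ and $g$ map a neighbourhood of $0\in\mathbb R^n$ into $\mathbb R^s$ and $\mathbb R^m$, with $s\ge1$ and $m\ge0$. Put $F=(f,g)$ and $p=s+m$, and assume $F(0)=0$. The origin is a *local efficient point* if no nearby $x$ satisfies $g(x)\ge0$, $f(x)\ge0$, $f(x)\ne0$.

Both $\ge$ and $>$ are meant in every component. We write $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors and $|\cdot|$ for the Euclidean norm. Only two facts about efficiency will be used:

- it implies that $F(x)>0$ has no solution near $0$;
- it holds if $F(x)\ge0$ has no nonzero solution near $0$.

**Definition 2.1** A *jet* is a map $G(x)=Jx+Q(x)$ from $\mathbb R^n$ to $\mathbb R^p$, where $J$ is a matrix and $Q$ is a vector of quadratic forms. It is *admissible* for a class of maps if the origin is a local efficient point for some $F$ in the class with $F(x)=G(x)+o(|x|^2)$.

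A condition on gradients and Hessians is necessary for a class exactly when all admissible jets satisfy it. Admissibility is therefore the strongest, or *exact*, second order necessary condition.

The sets of [6] are $K_L=J\mathbb R^n$ and $\bar K_Q=Q(\ker J)$. A *multiplier* is a vector $\alpha\ge0$ with $\mathbf 1^T\alpha=1$ and $\alpha^TJ=0$. The classical rule is

$$\text{for every } v \text{ with } Jv\ge0 \text{ there is a multiplier } \alpha \text{ with } \alpha^TQ(v)\le0. \tag{2.1}$$

It implies the necessary condition of [6], namely

$$(K_L+\bar K_Q)\cap\operatorname{Int}\mathbb R^p_+=\emptyset. \tag{2.2}$$

Convexity of $\bar K_Q$ is a regularity condition [6, Theorem 3.5]. A strict regularity condition is, by definition, an assumption under which (2.2) implies

$$\bar K_Q\subseteq K_L-\mathbb R^p_+. \tag{2.3}$$

The next theorem is known in substance [4, 8, 10, 13]; we include the short proof. It uses Hoffman's bound [9]: the distance of $x$ from $\{v:Jv\ge0\}$ is at most a constant times the norm of the negative part of $Jx$.

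**Theorem 2.1** A jet is admissible for the class $C^2$ if and only if (2.1) holds. For fixed $p$ and rational data, this can be decided in polynomial time.

*Proof* By separation, (2.1) fails if and only if there are $v,w$ with

$$Jv\ge0,\qquad Jw+Q(v)>0. \tag{2.4}$$

In that case $F(tv+t^2w)=tJv+t^2(Jw+Q(v))+o(t^2)>0$ for small $t>0$, so the jet is not admissible.

Assume (2.1), and let $G(x)\ge0$ and $|x|\le1$. Hoffman's bound gives $v$ with $Jv\ge0$ and $|x-v|=O(|x|^2)$. If $\alpha$ is the multiplier assigned to $v$, then $\min_iG_i(x)\le\alpha^TQ(x)\le K|x|^3$ for a constant $K\ge0$. Hence the origin is locally efficient for the $C^2$ map $G-(K+1)|x|^3\mathbf 1$.

After scaling, (2.4) is equivalent to the $2p$ quadratic equations $J_iv=\lambda_i^2$ and $J_iw+Q_i(v)=1+\mu_i^2$. Real solvability of a fixed number of rational quadratic equations is decidable in polynomial time [8]. ♦

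By a *cubic* we mean a vector of homogeneous polynomials of degree three, possibly zero.

**Lemma 2.1** For a jet $G$ the following are equivalent:

i) $G$ is admissible for the class $C^4$;

ii) there are a cubic $C$ and numbers $K,\varepsilon>0$ such that $\min_i(G+C)_i(x)\le K|x|^4$ whenever $|x|<\varepsilon$;

iii) $G$ is admissible for the class of polynomial maps of degree at most four.

*Proof* Taylor's formula gives i)⇒ii). For ii)⇒iii) take $F=G+C-(K+1)|x|^4\mathbf 1$. The implication iii)⇒i) is trivial. ♦

We call such jets *smoothly admissible*. The notion is the same for polynomial, analytic and $C^\infty$ data.

**Definition 2.2** A cubic $C$ *blocks* $G$ on $W\subseteq\mathbb R^n$ if $(G+C)(x)>0$ has no solution in $W$. The jet $G$ is *excluded* if, for every cubic $C$,

$$\limsup_{x\to0}\ |x|^{-3}\min_i(G+C)_i(x)>0 .$$

A jet blocked on $\mathbb R^n$ is smoothly admissible. An excluded jet never occurs at a local efficient point where $F$ is three times differentiable. The following elementary example contains the parity argument used in Section 4.

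**Example 2.1** The jet $G(y,w)=(w,\ y^2-w,\ yw)$ satisfies (2.1) with $\alpha=e_3$. Given a cubic $C$, let $\kappa$ be the coefficient of $y^3$ in $C_3$. Choose $\theta\in(0,1)$ with $\theta+\kappa\ne0$, and let $\sigma$ be the sign of $\theta+\kappa$. Along $(\sigma t,\theta t^2)$, $t\downarrow0$, the leading terms of $G+C$ are $\theta t^2$, $(1-\theta)t^2$ and $|\theta+\kappa|t^3$. So $G$ is excluded.

The Mangasarian–Fromovitz qualification asks for a direction on which all the constraint gradients are positive. It can be obtained by adding one function.

**Lemma 2.2** Given a jet $G$, put $G^+(x,x_*)=(x_*,\ G(x)-x_*\mathbf 1)$ with $x_*\in\mathbb R$, and let the first component be one of the objectives. Then:

i) $G^+$ satisfies the Mangasarian–Fromovitz qualification, and its cone $\bar K_Q$ is that of $G$ with a zero coordinate added;

ii) if $G$ satisfies (2.1), so does $G^+$;

iii) if $C$ blocks $G$ on $W$, then $(0,C)$ blocks $G^+$ on $W\times\mathbb R$;

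iv) if $G$ is excluded, so is $G^+$.

*Proof* For i), use the direction $(0,-1)$ and note that the new kernel is $\ker J\times\{0\}$. For ii), replace $\alpha$ by $(1,\alpha)/2$. Statement iii) is immediate.

For iv), let $(C_0,C)$ be a cubic in $(x,x_*)$. There are $\kappa>0$ and nonzero points $x\to0$ such that

$$G(x)+C(x,0)+C_0(x,0)\mathbf 1\ge2\kappa|x|^3\mathbf 1 .$$

At these points take $x_*=\kappa|x|^3-C_0(x,0)$. Every component of $G^++(C_0,C)$ is then at least $\kappa|x|^3+O(|x|^5)$. ♦

Finally we recall the class $\exists\forall\mathbb R$. It consists of the decision problems with a polynomial time many-one reduction to the truth of sentences $\exists a\,\forall b:\mathcal S(a,b)$. Here $a,b$ are real vectors and $\mathcal S$ is a Boolean combination of polynomial inequalities with integer coefficients. The class contains $\Sigma_2^p$, hence NP and coNP. The complements of its problems form $\forall\exists\mathbb R$. We use the following bounded normal form of Schaefer and Štefankovič [14]; see also [7].

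**Theorem 2.2** It is $\exists\forall\mathbb R$-complete to decide sentences

$$\exists a\in[0,1]^l\ \ \forall a'\in[0,1]^l:\quad\Theta(a,a')>0, \tag{2.5}$$

where $\Theta$ is an explicitly given integer polynomial whose degree is bounded by a suitable absolute constant.

## 3. The exact condition under strict regularity

**Theorem 3.1** A jet which satisfies (2.1) and (2.3) is smoothly admissible.

*Proof* By Tucker's theorem [15] there are $\alpha\ge0$ and $d$ with $\alpha^TJ=0$, $Jd\ge0$ and $\alpha+Jd>0$. Let $I$ be the support of $\alpha$ and $I'$ its complement. Then $J_Id=0$ and $J_{I'}d>0$. By (2.3), $\alpha^TQ\le0$ on $\ker J$.

Let $J_I^\dagger$ be the pseudoinverse of $J_I$, and put

$$\tilde x=x+J_I^\dagger Q_I(x)+\lambda|x|^2d,\qquad \tilde G(x)=Jx+Q(\tilde x)=G(x)+O(|x|^3).$$

If the constant $\lambda$ is large enough, then for all $x$

$$J_I\tilde x=J_IJ_I^\dagger G_I(x),\qquad J_{I'}\tilde x\ge G_{I'}(x). \tag{3.1}$$

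Suppose $t=|x|\le1$ and $\tilde G(x)\ge0$, and set $S=\mathbf 1^T\tilde G(x)$. Since $|J\tilde x|\le S+O(t^2)$, the distance of $\tilde x$ from $\ker J$ is $O(S+t^2)$. Comparing $\tilde x$ with its projection on $\ker J$ gives

$$0\le\alpha^T\tilde G(x)=\alpha^TQ(\tilde x)\le O\big(t(S+t^2)\big).$$

Thus $\tilde G_I(x)$ and $G_I(x)$ are $O(t(S+t^2))$, while $G_{I'}(x)\ge-O(t^3)\mathbf 1$.

By (3.1) and Hoffman's bound, the projection $v$ of $\tilde x$ on the cone $\{Jv\ge0\}$ satisfies $|\tilde x-v|=O(t(S+t^2))$. Let $\beta$ be the multiplier which (2.1) assigns to $v$. For a constant $K\ge0$ independent of $x$ we get

$$\min_i\tilde G_i(x)\le\beta^T\tilde G(x)=\beta^TQ(\tilde x)\le Kt^2(S+t^2). \tag{3.2}$$

The polynomial map

$$F=\tilde G-(K+1)|x|^2\big(\mathbf 1^T\tilde G+|x|^2\big)\mathbf 1$$

has jet $G$. Suppose $F(x)\ge0$ with $0<p(K+1)t^2<1$. Summing the components gives $S>0$. Then $\tilde G(x)\ge(K+1)t^2(S+t^2)\mathbf 1$, which contradicts (3.2). ♦

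**Corollary 3.1** Under any strict regularity condition, a jet is smoothly admissible if and only if (2.1) holds. For fixed $p$ and rational data this is decidable in polynomial time.

*Proof* Condition (2.1) implies (2.2), hence (2.3). Apply Theorems 2.1 and 3.1. ♦

## 4. Prescribing third order terms in the image space

We now construct jets which impose a given system of inequalities on the third order terms of $F$.

**Definition 4.1** A *template* consists of positive integers $r,k,h$ and a vector $\Phi$ of rational polynomials on $\mathbb R^r\times\mathbb R^k$. An *instance* is a rational polynomial map $\phi:\mathbb R^d\to\mathbb R^h$ of degree at most two, with $d\ge r$, such that $Y=\{y:\phi(y)>0\}$ is nonempty. A *solution on* $Z\subseteq Y$ is a real polynomial map $c:\mathbb R^d\to\mathbb R^k$ of degree at most three with

$$\Phi(y',c(y))\le0\quad\text{for all }y\in Z,\qquad\text{where } y'=(y_1,\dots,y_r).$$

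The template will be fixed, while $d$ is unbounded. We write $\hat\phi(y_0,y)$ for the vector of quadratic forms $y_0^2\phi(y/y_0)$. The first lemma is a standard reduction of degrees.

**Lemma 4.1** A set defined by finitely many strict rational polynomial inequalities is the image, under a rational linear map, of a set $\{z:z>0,\ \chi(z)>0\}$, where $\chi$ is a vector of rational polynomials of degree at most two.

*Proof* Write each coordinate as a difference of two positive variables. Each inequality becomes $U(z)>V(z)$, where $U$ and $V$ have nonnegative coefficients.

For each monomial $z^\mu$ of degree between two and the largest degree present, fix a factorization $z^\mu=z_iz^{\mu'}$. Introduce positive variables subject to $\ell_\mu<z_i\ell_{\mu'}$ and $u_\mu>z_iu_{\mu'}$, where $\ell_{\mu'}=u_{\mu'}=z^{\mu'}$ in degree one. These inequalities force $\ell_\mu<z^\mu<u_\mu$, and they allow all the gaps to be arbitrarily small. Now replace $z^\mu$ by $\ell_\mu$ in $U$ and by $u_\mu$ in $V$. ♦

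**Theorem 4.1** For every template there are integers $p_1,n_1$ with the following property. For each fixed $p\ge p_1$, one can compute from an instance, in polynomial time, a rational jet $G$ with $p$ components in the variables $x=(y_0,y,\dots)\in\mathbb R^{d+n_1}$, such that:

i) $G$ satisfies (2.1), and $\bar K_Q$ is, apart from zero coordinates, the range of $(y_0^2,\hat\phi)$;

ii) if there is a solution on $Z$, then some cubic blocks $G$ on $\{x:\ y_0=0\text{ or }y/y_0\notin Y\setminus Z\}$, which is the whole space when $Z=Y$;

iii) if there is no solution on $Y$, then $G$ is excluded.

*Proof* **Step 1: homogenization.** Let $N=k+4$, and for $a\in\mathbb R^N$ put $a^*=(a_4,\dots,a_{k+3})$. Fix a positive even integer $\ell$ larger than the degrees of all the $\Phi_i$. Let $\Psi_i(\eta,a)$, with $\eta\in\mathbb R^r$, run through the polynomials

$$(a_2-\eta_1^3a_1)^2,\qquad a_3^2-a_1^2,\qquad a_1^\ell\,\Phi_j(\eta,a^*/a_1)\quad(\text{all } j).$$

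Each is homogeneous in $a$ of positive even degree. Hence

$$A(\eta)=\{a:\ \mathbf 1^Ta=0,\ \Psi_i(\eta,a)\le0\text{ for all }i\}$$

contains $0$ and is invariant under multiplication by every real number. Put $\psi=e_3-e_N$. For a polynomial map $a:\mathbb R^d\to\mathbb R^N$ of degree at most three, consider the property

$$a(y)+\theta\psi\in A(y')\quad\text{for all }y\in Z,\ \theta\in(0,1). \tag{4.1}$$

If $c$ is a solution on $Z$, then (4.1) holds for $a=(1,y_1^3,0,c,a_N)$, where $a_N$ makes the sum zero.

Conversely, suppose (4.1) holds with $Z=Y$. Since $Y$ is open, $a_2=y_1^3a_1$ identically, so $a_1$ is constant. This constant is nonzero, because $(a_3(y)+\theta)^2\le a_1^2$ for all $\theta\in(0,1)$. Thus $a^*/a_1$ is a solution on $Y$.

**Step 2: detecting points outside $A(y')$.** Choose a positive integer $K$ such that

$$|\Psi_i(\tilde\eta,\tilde\zeta)-\Psi_i(\eta,\zeta)|\le K(1+|\eta|^2)^K\delta \tag{4.2}$$

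for all $i$, whenever $|\zeta|\le1$ and $\|(\tilde\eta,\tilde\zeta)-(\eta,\zeta)\|_\infty\le\delta\le1$. Let $\Omega$ be the set of $(\eta,\zeta,\varepsilon,\lambda)$, with $\zeta\in\mathbb R^N$ and $\varepsilon\in\mathbb R$, defined by

$$|\zeta|^2<1,\qquad \pm\varepsilon<\mathbf 1^T\zeta<1,\qquad\lambda>0,\qquad\sum_i\lambda_i\big[\Psi_i(\eta,\zeta)-K(1+|\eta|^2)^K\,\mathbf 1^T\zeta\big]>0 .$$

This set depends only on the template. Let $\bar a$ denote the orthogonal projection of $a$ on $\mathbf 1^\perp$. We claim:

(a) If $(\eta,\zeta,\varepsilon,\lambda)\in\Omega$, $\|\eta-y'\|_\infty<|\varepsilon|$, $a\in A(y')$ and $u>0$, then $a+u\zeta>0$ is false.

(b) If $\bar a\notin A(y')$, then there are $\sigma=\pm1$, $u>0$ and $(y',\zeta,\varepsilon,\lambda)\in\Omega$ with $\sigma\varepsilon>0$ and $\sigma a+u\zeta>0$.

To prove (a), suppose $\zeta+a/u>0$. The components of this vector have sum $\delta=\mathbf 1^T\zeta$, so $(y',-a/u)$ is within $\delta$ of $(\eta,\zeta)$ in the maximum norm. One of the brackets defining $\Omega$ is positive. For that index, (4.2) gives $\Psi_i(y',-a/u)>0$, although $-a/u\in A(y')$.

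To prove (b), choose $\sigma$ with $\sigma\mathbf 1^Ta\ge0$, and choose $u>|\bar a|$. Put $\zeta=-\sigma\bar a/u+\delta\mathbf 1$ and $\varepsilon=\sigma\delta$. Some $\Psi_i(y',-\sigma\bar a/u)$ is positive. For small $\delta>0$ the corresponding bracket is therefore positive, and a suitable $\lambda$ gives a point of $\Omega$. Moreover $\sigma a+u\zeta=\sigma(a-\bar a)+u\delta\mathbf 1>0$.

**Step 3: the jet.** By Lemma 4.1, $\Omega$ is the image of a set $\Omega^*=\{z:z>0,\ \chi(z)>0\}$ under a linear map $z\mapsto(\eta(z),\zeta(z),\varepsilon(z),\lambda(z))$. Take the variables $x=(y_0,y,z_0,z,u,w)$, where $y_0,z_0,u,w$ are scalars. The *auxiliary components* of $G$ are

$$w,\qquad u,\qquad z_0,\qquad z,\qquad y_0^2-w,\qquad\hat\phi(y_0,y),\qquad z_0^2\chi(z/z_0),$$

$$y_0\varepsilon(z)\pm\big(y_0\eta_i(z)-z_0y_i\big),\qquad i=1,\dots,r. \tag{4.3}$$

Its $N$ *main components* form the vector

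$$u\,\zeta(z)+y_0w\,\psi .$$

The number $p_1$ of components, and the number $n_1$ of variables other than $y$, depend only on the template. If $p>p_1$, we repeat the component $u$. The construction takes polynomial time.

Suppose all the auxiliary components are positive at $x$. Then $y_0\ne0$, and

$$\tilde y=y/y_0\in Y,\qquad\tilde z=z/z_0\in\Omega^*,\qquad\theta=w/y_0^2\in(0,1).$$

Dividing (4.3) by $|y_0|z_0$ gives $\|\eta(\tilde z)-\tilde y'\|_\infty<|\varepsilon(\tilde z)|$. The main components equal

$$uz_0\,\zeta(\tilde z)+y_0^3\theta\psi,\qquad\text{with } uz_0>0. \tag{4.4}$$

**Step 4: proof of i) and ii).** On $\ker J$ the variables $w,u,z_0,z$ vanish and $(y_0,y)$ is free. This gives the description of $\bar K_Q$.

Subtract $|y_0|^3\mathbf 1$ from the main components. Where the auxiliary components are positive, the result is at most $uz_0\zeta(\tilde z)$, and so it is not positive, by (a) with $a=0$. Subtracting also $|x|^4$ from all the components gives a $C^2$ map with jet $G$ for which the origin is efficient. Theorem 2.1 yields (2.1).

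Given a solution on $Z$, take $a$ as in (4.1) and add the cubic $y_0^3a(y/y_0)$ to the main components. Then (4.4) becomes

$$uz_0\,\zeta(\tilde z)+y_0^3\big(a(\tilde y)+\theta\psi\big).$$

If $\tilde y\in Z$, the second summand lies in $A(\tilde y')$, and the sum is not positive by (a). This proves ii).

**Step 5: proof of iii).** Let $C$ be any cubic. Let $a(y)$ be the vector of its main components at the point $(1,y,0,0,0,0)$. By Step 1, the polynomial map $\bar a$ violates (4.1) at some $\tilde y\in Y$ and $\theta\in(0,1)$. Since $\bar\psi=\psi$, claim (b) gives $\sigma=\pm1$, $\tilde u>0$ and $\tilde z\in\Omega^*$ with

$$\eta(\tilde z)=\tilde y',\qquad\sigma\varepsilon(\tilde z)>0,\qquad\sigma\big(a(\tilde y)+\theta\psi\big)+\tilde u\,\zeta(\tilde z)>0. \tag{4.5}$$

Consider, for $t\downarrow0$, the curve $x(t)$ given by

$$(y_0,y)=\sigma t\,(1,\tilde y),\qquad(z_0,z)=t^{5/4}(1,\tilde z),\qquad u=t^{7/4}\tilde u,\qquad w=\theta t^2 .$$

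Each auxiliary component of $G$ is a positive multiple of a power of $t$ with exponent at most $5/2$. It therefore dominates $C(x(t))=O(t^3)$.

Since $x(t)/t\to\sigma(1,\tilde y,0,0,0,0)$, the main components of $G+C$ are

$$t^3\big[\sigma\big(a(\tilde y)+\theta\psi\big)+\tilde u\,\zeta(\tilde z)\big]+o(t^3).$$

The bracket is positive by (4.5), and $|x(t)|$ has order $t$. So $G$ is excluded. ♦

**Remark 4.1** The scale $t^{5/4}$ is the essential choice. The variables $z$ are large enough that no cubic can disturb the inequalities they satisfy. They are also small enough that the leading term of the cubic does not depend on them.

Next we show that a single template can impose any number of interpolation conditions. The data are:

- a vector of variables $\xi\in\mathbb R^{d_1}$, with a specified subvector $b$;
- a ball $B=\{|\xi|^2<\rho_0\}$, with $\rho_0$ rational;
- $M\ge1$ rational *tests* $(\xi^j,\nu^j)\in B\times\mathbb R^6$.

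A *candidate* is a list of polynomials $c_1,c_2,c_3,c_4$ in $\xi$, of degrees at most $3,1,1,0$ respectively, such that

$$\inf_B\big(|b|^4+c_1-2c_2+c_4\big)>0. \tag{4.6}$$

Put $\Gamma(c)=(1,c_1,c_2,c_2^2,c_3,c_4)$. The list *passes* test $j$ if $\nu^j\cdot\Gamma(c(\xi^j))\le0$.

**Lemma 4.2** There is one template, with $r=12$, $k=9$, $h=5$, for which such data can be converted in polynomial time into an instance with the following properties. It has $d=5(d_1+M)+36$ variables, including a block $\mu\in\mathbb R^M$, and:

i) the range of $(y_0^2,\hat\phi)$ is convex;

ii) if there is a solution on $Y$, then some candidate passes all the tests;

iii) if some candidate passes all the tests, then there is a solution on $Y$;

iv) if some candidate passes all the tests except test $j_0$, then for every $\kappa>0$ there is a solution on $\{y\in Y:|\mu-e_{j_0}|\ge\kappa\}$.

*Proof* Let $\omega=(\nu,\xi,\mu)\in\mathbb R^6\times\mathbb R^{d_1}\times\mathbb R^M$ and $\tau\in\mathbb R$. Define

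$$D=\sum_{j=1}^M(j-\tau^2)^2\mu_j^2+\Big(\sum_j\mu_j-1\Big)^2+\Big|(\nu,\xi)-\sum_j\mu_j(\nu^j,\xi^j)\Big|^2 .$$

We can write $D=q_1(\omega)+\tau^2q_2(\omega)+\tau^4q_3(\omega)$ with $q_1,q_2,q_3$ of degree two. Put $q_0=|\xi|^2$ and $q_4=|b|^2$, and let $q_i^\circ$ be the homogeneous quadratic part of $q_i$.

The variables of the instance are

$$y=(\tau,\delta,\rho_1,\dots,\rho_4,\omega,\omega^{(1)},\dots,\omega^{(4)}),$$

so that $y'=(\tau,\delta,\rho_1,\dots,\rho_4,\nu)$. The four copies of $\omega$ serve only to obtain i). Set

$$\phi_i(y)=\rho_i-q_i(\omega)-\sum_{j=1}^4q_i^\circ(\omega^{(j)}),\qquad i=0,\dots,4.$$

The template is the following system, in which an equation counts as two inequalities:

$$c_6=\tau^2c_2,\qquad c_7=\tau^2c_3,\qquad c_8=\tau^3c_4,\qquad c_9=\tau^3c_5, \tag{4.7}$$

$$c_1^2+c_2^2+c_3^2\le c_5, \tag{4.8}$$

$$\delta^2\,\nu\cdot\Gamma(c)\le c_5\,(\delta^4+\rho_1+\tau^2\rho_2+\tau^4\rho_3), \tag{4.9}$$

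$$1\le c_5\,(\rho_4^2+c_1-2c_2+c_4). \tag{4.10}$$

i) Denote the values of $(y_0^2,\hat\phi)$ by $(t,t_0,\dots,t_4)$. The points with $y_0\ne0$ give exactly the set $\{t>0,\ t_0\le\rho_0t\}$. The points with $y_0=0$ give $\{0\}\times E$, where $E$ is the sum of five copies of the range of $-(q_0^\circ,\dots,q_4^\circ)$. This range is a cone in $\mathbb R^5$, so $E$ is a convex cone by Carathéodory's theorem. Also $t_0\le0$ on $E$. The union of the two sets is therefore a cone closed under addition.

ii) Restrict the solution to $\omega^{(1)}=\dots=\omega^{(4)}=0$. The equations (4.7) hold on an open set of the remaining variables, hence identically. So $c_2,c_3$ are affine and $c_4,c_5$ are constant.

By (4.8), $c_5\ge0$ and $c_1,c_2,c_3$ are bounded. Each of $\rho_1,\dots,\rho_4$ may increase freely, so these polynomials do not depend on them. For $\xi\in B$ the variables $\tau,\delta,\nu,\mu$ are unrestricted, so the polynomials depend on $\xi$ alone.

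Letting $\rho_4\downarrow|b|^2$ in (4.10) gives (4.6). Next take $\omega=(\nu^j,\xi^j,e_j)$ and $\tau=\sqrt j$, so that $D=0$, and let $\rho_i\downarrow q_i(\omega)$. Then (4.9) gives $\nu^j\cdot\Gamma(c(\xi^j))\le c_5\delta^2$ for every $\delta\ne0$. Thus test $j$ is passed.

iii) Take the candidate, let $c_5$ be a large constant, and define $c_6,\dots,c_9$ by (4.7). The forms $q_0^\circ$, $q_4^\circ$ and $q_1^\circ+\tau^2q_2^\circ+\tau^4q_3^\circ$ are nonnegative. Hence on $Y$

$$\xi\in B,\qquad\rho_4>|b|^2,\qquad\rho_1+\tau^2\rho_2+\tau^4\rho_3\ge D .$$

The first two facts and (4.6) give (4.8) and (4.10) for large $c_5$.

For (4.9), let $j\in\{1,\dots,M\}$ be nearest to $\tau^2$. For $i\ne j$ we have $|i-\tau^2|\ge1/2$, so $|\mu_i|\le2\sqrt D$. The other two terms of $D$ then give

$$|\mu-e_j|+|\nu-\nu^j|+|\xi-\xi^j|\le K_1\sqrt D, \tag{4.11}$$

with $K_1$ independent of $y$. The map $\Gamma(c(\cdot))$ is bounded and Lipschitz on $B$. Therefore, for another such constant $K_2$,

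$$\nu\cdot\Gamma(c(\xi))\le\nu^j\cdot\Gamma(c(\xi^j))+K_2\sqrt D. \tag{4.12}$$

The first term on the right is nonpositive, and $\delta^2\sqrt D\le\delta^4+D$. So (4.9) holds for $c_5\ge K_2$.

iv) Only the case $j=j_0$ of the last argument changes. There (4.11) gives $\sqrt D\ge\kappa/K_1$, so the right side of (4.12) is still at most a constant times $\sqrt D$. ♦

## 5. Lower bounds in the regular case

Call a jet *qualified* if it satisfies the classical rule (2.1) and the Mangasarian–Fromovitz qualification, and its cone $\bar K_Q$ is convex. Let $p_1,n_1$ be the constants of Theorem 4.1 for the template of Lemma 4.2, and put $p_0=p_1+1$. These are absolute constants.

Let $s+m\ge p_0$. Given a list of tests, apply Lemma 4.2, then Theorem 4.1 with $s+m-1$ components, and then Lemma 2.2. This produces, in polynomial time, a qualified rational jet with $s+m$ components. We call it the *jet of the tests*. If some candidate passes all the tests, this jet is blocked on the whole space. Otherwise it is excluded.

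**Theorem 5.1** Fix $s\ge1$ and $m\ge0$ with $s+m\ge p_0$. Deciding whether a rational jet, in any number of variables, is smoothly admissible is $\exists\forall\mathbb R$-complete.

Hardness holds already for qualified jets. It also holds for admissibility in any class of maps which are three times differentiable at the origin, provided the class contains the polynomial maps of degree at most four.

*Proof* Condition ii) of Lemma 2.1 is an $\exists\forall$ sentence of polynomial size. This proves membership.

For hardness, take a sentence (2.5). We express the conditions $a,a'\in[0,1]^l$ and $\Theta(a,a')\le0$ by quadratic equations. Introduce a variable for each monomial up to the degree of $\Theta$, defined as a product of two earlier variables. Then equate each of $a_i(1-a_i)$, $a_i'(1-a_i')$ and $-\Theta$ to the square of a new variable.

Let $b$ collect all these variables, with $a$ in the first $l$ places, and let $V$ be the solution set. One can compute in polynomial time an integer $R$ with $|b|\le R$ on $V$. The sentence is true if and only if some $a\in[0,1]^l$ is not the initial part of a point of $V$.

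Let $\xi=(b,\beta)$, where $\beta$ is a square matrix of variables. Write the equations of $V$ as $\Lambda_j(b,bb^T)=0$ with $\Lambda_j$ affine, and put

$$E(\xi)=|\beta-bb^T|^2+\sum_j\Lambda_j(b,\beta)^2,\qquad T(\xi)=E(\xi)-|b|^4+\sum_{i\le l}b_i^2,$$

with the Frobenius norm on matrices. Since $|bb^T|^2=|b|^4$, the polynomial $T$ has degree at most three. (Trading a quartic for a cubic in more variables is an idea used by Nesterov [12].) The zeros of $E$ are the points $(b,bb^T)$ with $b\in V$. With $\rho_0=R^2+R^4+l+10$, the ball $B$ contains these zeros and all the points named below.

Impose the following tests, writing each equation as two inequalities:

1. $c_1=T$ at every $\xi$ with nonnegative integer coordinates of sum at most three;
2. $c_2=c_3=0$ at $0$ and at every $e_i$ with $i>l$;
3. $0\le c_2\le1$ and $c_3=c_2^2$ at every $e_i$ with $i\le l$;
4. $c_4=c_3$ at $e_1+\dots+e_l$.

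There are polynomially many tests. The points in 1 determine a polynomial of degree at most three. Hence polynomials of degrees at most $3,1,1,0$ pass all the tests if and only if, for some $a\in[0,1]^l$,

$$c_1=T,\qquad c_2=\sum_{i\le l}a_ib_i,\qquad c_3=\sum_{i\le l}a_i^2b_i,\qquad c_4=|a|^2 .$$

For these polynomials,

$$|b|^4+c_1-2c_2+c_4=E(\xi)+\sum_{i\le l}(b_i-a_i)^2 .$$

If $a$ is the initial part of a point of $V$, this function has a zero in $B$. Otherwise it is positive everywhere, and (4.6) holds by compactness of the closed ball.

So some candidate passes all the tests exactly when (2.5) is true. In that case the jet of the tests is admissible for polynomial maps of degree at most four. In the other case it is excluded. ♦

A multiplier rule asserts that for all choices of some real vectors (the directions) there exist other real vectors (the multipliers) satisfying given polynomial relations. It is thus a $\forall\exists$ sentence, with the quantifiers in the opposite order to Lemma 2.1.

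**Corollary 5.1** Fix $s,m$ as in Theorem 5.1. Let $\mathcal R$ be a condition on rational jets which is necessary for polynomial problems of degree at most four. Then some qualified excluded jet satisfies $\mathcal R$ in each of the following cases:

i) $\mathcal R$ is decidable in polynomial time, and $\mathrm P\ne\mathrm{NP}$;

ii) $\mathcal R$ is expressed by a $\forall\exists$ sentence computable from the jet in polynomial time, and $\exists\forall\mathbb R\ne\forall\exists\mathbb R$.

*Proof* Otherwise $\mathcal R$, applied to the jet constructed above, decides (2.5). In case i) this gives $\mathrm{NP}\subseteq\exists\forall\mathbb R\subseteq\mathrm P$. In case ii) it gives $\exists\forall\mathbb R\subseteq\forall\exists\mathbb R$, and equality follows by taking complements. ♦

The last result needs no complexity assumption. Say that a condition has *width* $L$ if it requires one fixed relation, of any kind, to hold among the image vectors

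$$Jv_i,\qquad Q(v_i+v_j),\qquad 1\le i,j\le L,$$

for all $v_1,\dots,v_L\in\mathbb R^n$. Equivalently, it requires $G\circ U$ to belong to a fixed set of jets in $L$ variables, for every linear map $U:\mathbb R^L\to\mathbb R^n$. Condition (2.2) has width two, and so does (2.1), by (2.4). On jets in at most $L$ variables, smooth admissibility itself is a condition of width $L$.

**Theorem 5.2** Fix $s,m$ as in Theorem 5.1. For every $L\ge2$ there is a qualified excluded jet $G$ in $n=10L+n_1+47$ variables such that:

i) on every linear subspace of dimension at most $L$, some cubic blocks $G$;

ii) $G$ satisfies every condition of width $L$ which is necessary for polynomial problems of degree at most four.

*Proof* Take $\xi=b\in\mathbb R^L$, $\rho_0=L+1$ and the $M=L+2$ tests

$$c_2(0)\ge0,\qquad c_2(e_i)\le0\quad(i=1,\dots,L),\qquad c_2(\mathbf 1)\ge1 .$$

Let $G$ be the jet of these tests. It has $5(2L+2)+36+n_1+1$ variables. Every affine function satisfies

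$$c_2(\mathbf 1)=\sum_ic_2(e_i)-(L-1)c_2(0),$$

so the tests are inconsistent and $G$ is excluded. On the other hand, any $L+1$ of the test points are affinely independent. After deleting any one test, we can therefore choose an affine $c_2$ which passes the others. Taking $c_1=c_3=0$ and $c_4$ large gives a candidate.

Let $W$ be a subspace of dimension at most $L$. The set $\{\mu/y_0:x\in W,\ y_0\ne0\}$ is empty or an affine subspace of dimension less than $L$. It misses one of the $L+2$ unit vectors of $\mathbb R^M$, say $e_{j_0}$, and so all its points are at distance at least some $\kappa>0$ from $e_{j_0}$. Now Lemma 4.2 iv), Theorem 4.1 ii) and Lemma 2.2 iii) give a cubic $C$ which blocks $G$ on $W$. This proves i).

For ii), let $U:\mathbb R^L\to\mathbb R^n$ be linear and take $W=U\mathbb R^L$. Then $C\circ U$ blocks $G\circ U$ on $\mathbb R^L$. By Lemma 2.1, $G\circ U$ satisfies the given necessary condition. Applying that condition with the identity map of $\mathbb R^L$ shows that $G\circ U$ lies in the set which defines it. Since $U$ is arbitrary, $G$ satisfies the condition. ♦

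**Remark 5.1** Both theorems cover scalar problems ($s=1$, $m\ge p_0-1$) and unconstrained vector problems ($m=0$, $s\ge p_0$). The constant $p_0$ given by the proof is large, and we do not determine its least possible value. For the class $C^3$ we have proved hardness but not membership in $\exists\forall\mathbb R$. As in [6], convexity of $\bar K_Q$ concerns the directions of $\ker J$; we do not claim that one multiplier serves the whole cone $\{Jv\ge0\}$.
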